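# A Short Proof of Distribution Recovery for Diffusion Models on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Zhao and Wang showed that a diffusion model trained by score matching recovers an unknown $d$-dimensional subspace of $\mathbb R^D$, and the distribution on it, at a rate governed by $d$. We give a short proof of this theorem, including the approximation and estimation results on which it rests. The main observation is that the loss of a Lipschitz denoiser barely changes when the clean data point is randomly rounded to a lattice. Generalization then follows from Hoeffding's inequality for one histogram, and no complexity bound for the network class is needed. The same rounding produces the approximating network. The resulting bounds imply the original ones and do not involve $D$.

## 1 Introduction

A diffusion model learns the scores of noisy versions of the data and uses them to turn Gaussian noise into samples. Chen, Huang, Zhao and Wang (2023), hereafter CHZW, analyzed this whole procedure for data on an unknown linear subspace. Their main result, Theorem 3, says that the discretized sampler recovers the subspace and the latent distribution. It is built on a network approximation result (Theorem 1) and a score estimation result (Theorem 2).

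Much of their proof is devoted to two tasks. One is a Bernstein-type oracle inequality over coverings of the networks and of the encoder matrices. The other is converting the ambient score error into a latent score error. This suggests two questions.

*Q1. Can the score estimation bound be proved without measuring the complexity of the network class?*

*Q2. Can distribution recovery be read directly from the ambient score error?*

We answer both affirmatively, for the same estimator and sampler and under the same assumptions. Our theorems are numbered as in CHZW, and we use none of their lemmas without proof.

- **Approximation (Theorem 1).** The approximant is the average of the clipped optimal denoiser at a randomly rounded input. This average is exactly a ReLU network, and its error and Lipschitz constants are immediate.

- **Estimation (Theorem 2).** One event, which concerns only a histogram of the latent sample, controls the loss of every network at every time. This replaces both coverings and the Bernstein-type inequality. It is the main new step.

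- **Recovery (Theorem 3).** We compare the sampler with the true process projected onto the *learned* subspace. The two subspaces are aligned only at the final time, by comparing two Gaussian mixtures. This removes the latent score comparison, the Fisher information estimates and the verification of Novikov's condition.

Apart from textbook tools, we use two classical facts: time reversal and Föllmer's entropy inequality. Both are stated in Appendix D.

### 1.1 Related work

The later analyses of neural score matching known to us also pass through a complexity bound for the networks. Oko et al. (2023) use covering numbers. Yakovlev and Puchkin (2025) identify a gap in that argument and combine a Bernstein condition with a net. Fu et al. (2026) and Gao and Jiao (2026) use oracle inequalities based on coverings, and Liu et al. (2026) use localized complexities. These works treat other models, and several obtain sharper rates or dispense with a Lipschitz constraint. Our argument exploits the Lipschitz constraint that CHZW already impose.

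Zhang et al. (2024) work with the Gaussian-smoothed empirical measure. Their time-integrated bound carries a factor $t_0^{-d/2}$ in the stopping time $t_0$, whereas $t_0^{-1}$ is required here.

Several of our ingredients are known. ReLU interpolation on the Kuhn triangulation appears in Yarotsky (2018), and Hong and Kratsios (2024) show that it preserves regularity. Its description by threshold rounding is the Lovász (1983) extension. Goldfeld et al. (2020) use the smoothness of Gaussian averages of Lipschitz functions to study empirical measures. Sivaramakrishnan and Weissman (2008) control denoising losses by quantizing the clean signal. Our histogram bound follows the proof of the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996), and the path-space comparison follows S. Chen et al. (2023).

From CHZW we retain three ideas: the score decomposition, the use of the error component normal to the learned subspace, and alignment by a polar factor.

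**Notations.** We write $|\cdot|$ for the Euclidean norm, $x_+=\max\{x,0\}$, $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$, and $\sharp$ for pushforward. Constants in $\lesssim$ depend only on $d$, on the constants $\beta,b$ of Section 3, and on constants implicit in the hypotheses.

## 2 Preliminaries

Throughout, $0<t_0\le1$, $T\ge2$, $0<\epsilon\le1/2$ and $n\ge3$.

**Forward and backward processes.** The forward process is $dX_t=-\frac12X_t\,dt+dW_t$, started from the data distribution. Thus
$$X_t=\alpha X_0+\sqrt h\,\xi,\qquad \alpha=e^{-t/2},\qquad h=h(t)=1-e^{-t},$$
where $\xi\sim\mathsf N(0,I_D)$ is independent of $X_0$. Let $P_t$ and $p_t$ be the law and density of $X_t$. We will use
$$h\le t,\qquad \frac1h=1+\frac{\alpha^2}{h}\le1+\frac1t,\qquad \int_{t_0}^T\frac{dt}{h^2}\le2\Big(T+\frac1{t_0}\Big).\tag{1}$$

Given a score estimate $\hat s$, the sampler starts from $\mathsf N(0,I_D)$ at time $T$. It moves from time $t$ to time $t-\eta$ by
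$$x\leftarrow x+\eta\big(\tfrac12x+\hat s(x,t)\big)+\sqrt\eta\,\xi,\tag{2}$$
with fresh noise at each step. Here $T-t_0$ is a multiple of $\eta$. The law at time $t_0$ is denoted $\hat P^{\sf dis}_{t_0}$.

**Score matching.** Given i.i.d. data $x_1,\dots,x_n$, the estimator minimizes the denoising objective (Vincent, 2011)
$$\hat{\mathcal L}(s)=\frac1{n(T-t_0)}\sum_{i=1}^n\int_{t_0}^T\mathbb E_\xi\Big|s(\alpha x_i+\sqrt h\,\xi,t)+\frac{\xi}{\sqrt h}\Big|^2dt .$$

## 3 Score decomposition

The assumptions are those of CHZW.

**Assumption 1.** $X_0=AZ_0$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns and $Z_0\sim P_z$ has density $p_z$.

Let $Z_t=A^\top X_t$, with law $P_t^{\sf LD}$ and density $p_t^{\sf LD}$.

**Assumption 2.** The density $p_z$ is positive and $C^2$, and $p_z(z)\le(2\pi)^{-d/2}C_1e^{-C_2|z|^2/2}$ for $|z|\ge B$.

**Assumption 3.** $\nabla\log p_t^{\sf LD}$ is $\beta$-Lipschitz for each $t\in[0,T]$.

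Since $|Z_t|^2\le|Z_0|^2+|A^\top\xi|^2$, there is $b\ge1$, depending only on $B,C_1,C_2$, such that for all $t\geq 0$,
$$\mathbb E\,e^{|Z_t|^2/b^2}\le e^d,\qquad\text{and hence}\qquad\mathbb E|Z_t|^2\le b^2d.\tag{3}$$
This is our only use of Assumption 2.

To a candidate score $s$ we attach its denoiser $F(x,t)=x+h\,s(x,t)$ and its loss at a latent point,
$$\ell_t(z;s)=\mathbb E_\xi\big|F(\alpha Az+\sqrt h\,\xi,t)-\alpha Az\big|^2 .$$
Write $\mu\psi=\mathbb E\psi(Z_0)$ and $\mu_n\psi=\frac1n\sum_i\psi(A^\top x_i)$. Then
$$(T-t_0)\,\hat{\mathcal L}(s)=\int_{t_0}^T\mu_n\ell_t(\cdot\,;s)\,\frac{dt}{h^2}.\tag{4}$$
We measure errors by
$$\mathcal E_t(s)=h^2\|s(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2,\qquad\mathcal E(s)=\int_{t_0}^T\mathcal E_t(s)\,\frac{dt}{h^2}.$$

**Lemma 1.** *Let $g(z,t)=\mathbb E[\alpha Z_0\mid Z_t=z]$. Then*
$$g(z,t)=z+h\nabla\log p_t^{\sf LD}(z),\qquad\nabla\log p_t(x)=\frac{Ag(A^\top x,t)-x}{h}.$$
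*In particular, $g(\cdot,t)$ is $(1+\beta)$-Lipschitz and $\mathcal E_t(s)=\mathbb E|F(X_t,t)-Ag(Z_t,t)|^2$. Moreover,*
$$\mu\ell_t(\cdot\,;s)=\mathcal E_t(s)+v_t,\tag{5}$$
*where $v_t\in[0,dh]$ does not depend on $s$.*

See Appendix A for the proof.

## 4 Score approximation and estimation

### 4.1 Score approximation

The class $\mathcal S_{\rm NN}$ of CHZW consists of the functions
$$s_{V,f}(x,t)=\frac{Vf(V^\top x,t)-x}{h(t)},$$
where $V\in\mathbb R^{D\times d}$ has orthonormal columns and $f\in{\rm NN}(L,M,J,K,\kappa,\gamma,\gamma_t)$. This means that $f$ is a ReLU network with depth $L$, width at most $M$, and at most $J$ nonzero parameters, each of magnitude at most $\kappa$. In addition, $|f|\le K$, and $f$ is $\gamma$-Lipschitz in space and $\gamma_t$-Lipschitz in time.

Put $\Lambda=\log\frac d{t_0\epsilon}$ and $R=c\sqrt{d\Lambda}$, where $c=c(b,\beta)$ is large enough. Define
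$$\tau=\sup_{\|z\|_\infty\le R,\ t\in[t_0,T]}|\partial_tg(z,t)|,\qquad N=\Big(\frac{4(1+\beta)R}{\epsilon}\Big)^d\Big(2+\frac{2T\tau}{\epsilon}\Big).$$

**Theorem 1.** *Under Assumptions 1–3 there is a network $\bar f$ with*
$$L=O(\log(d/\epsilon)),\qquad M,J=O(dN),\qquad\kappa=O((1+\beta)R+T\tau),$$
$$K=\sqrt d\,R,\qquad\gamma=\sqrt d\,(1+\beta),\qquad\gamma_t=\tau,$$
*where the implied constants are absolute, such that $\bar s=s_{A,\bar f}$ satisfies*
$$\|\bar s(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}\le\frac{\sqrt d+1}{h(t)}\,\epsilon\qquad\text{for all }t\in[t_0,T].$$

Appendix B.1 contains the proof.

**Comparison of network sizes.** These parameters fit within the configuration of CHZW:
$$L=O(\log\tfrac1\epsilon+d),\qquad M=O\big((1+\beta)^dT\tau d^{d/2+1}\epsilon^{-(d+1)}\Lambda^{d/2}\big),\qquad J=O(ML),$$
$$K=O(d^2\Lambda),\qquad\kappa=O\big((1+\beta)\sqrt{d\Lambda}+T\tau\big),\qquad\gamma=10d(1+\beta),\qquad\gamma_t=10\tau.$$
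We read this configuration as it is derived in their proof. Thus $\tau$ is taken over the truncation cube, including the constant $c$ that their statement suppresses. The bound on $M$ absorbs the $d$-th power of a constant, and the number $T\tau/\epsilon$ of time cells is rounded up.

### 4.2 Score estimation theory

Call $\mathcal S_{\rm NN}$ *admissible* if it contains $\bar s$ and has $\gamma\le10d(1+\beta)$ and $\gamma_t\le10\tau$. The class of CHZW is admissible. So is any enlargement of it with the same Lipschitz constants.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\mathcal S_{\rm NN}$ be admissible, and suppose*
$$n\epsilon^{d+4}\gtrsim\log^{d+2}n.\tag{6}$$
*With probability at least $1-1/n$, every minimizer $\hat s$ of $\hat{\mathcal L}$ over $\mathcal S_{\rm NN}$ satisfies $\mathcal E(\hat s)\lesssim\epsilon^2(T+1/t_0)$. In particular,*
$$\frac1{T-t_0}\int_{t_0}^T\|\hat s(\cdot,t)-\nabla\log p_t\|^2_{L^2(P_t)}\,dt\lesssim\frac{\epsilon^2}{t_0}.$$

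Appendix B.2 contains the proof.

**Comparison of rates.** CHZW choose
$$\epsilon_n=n^{-\frac{1-\delta(n)}{d+5}}=\Big(\frac{\log^dn}{n}\Big)^{\frac1{d+5}},\qquad\delta(n)=\frac{d\log\log n}{\log n}.$$
This satisfies (6), because $n\epsilon_n^{d+4}=\epsilon_n^{-1}\log^dn$. Theorem 2 therefore implies their bound
$$\tilde O\Big(t_0^{-1}\big(\epsilon_n^2+Dn^{-\frac{d+3}{d+5}}\big)\log^3n\Big),$$
in which $\tilde O$ hides factors depending on $d,\beta,\tau,\log D$ and $\log t_0$.

## 5 Distribution estimation

Let $c_0>0$ be the smallest eigenvalue of $\mathbb E[Z_0Z_0^\top]$. The following is the main theorem.

**Theorem 3.** *In the setting of Theorem 2, write $\hat s=s_{V,f}$. Suppose that*
$$2\log(1/\epsilon)\le T\lesssim\log n,\qquad t_0\lesssim c_0,\qquad\eta\le\min\{t_0,\epsilon^2\}.$$
*With probability at least $1-1/n$, the following hold.*

**1).** *The learned subspace satisfies*
$$\|VV^\top-AA^\top\|_{\rm F}^2\lesssim\frac{\epsilon^2\log n}{c_0}.$$

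**2).** *For some orthogonal $U\in\mathbb R^{d\times d}$,*
$${\sf TV}\big(P^{\sf LD}_{t_0},(VU)^\top_\sharp\hat P^{\sf dis}_{t_0}\big)\lesssim(\epsilon+\tau\eta)\sqrt{\frac{\log n}{t_0}}.$$
*In addition, ${\sf W}_2(P^{\sf LD}_{t_0},P_z)\le b\sqrt{2dt_0}$.*

**3).** *The law $(I-VV^\top)_\sharp\hat P^{\sf dis}_{t_0}$ is $\mathsf N(0,\Sigma)$ with $\Sigma\preceq2t_0I$. The same is true for the continuous-time sampler.*

Appendix C contains the proof.

**Recovering the original statement.** Take $\epsilon=\epsilon_n$ and $T=\Theta(\log n)$ with $e^{-T}\le1/n$, as in the proof of CHZW. Their conditions $t_0=O(\min\{c_0,1/\beta\})$ and $\eta\le t_0^2\epsilon_n^2/d$ imply ours. Their bounds in items 1 and 2 are
$$\tilde O\big(c_0^{-1}\epsilon_n^2\log^{7/2}n\big)\qquad\text{and}\qquad\tilde O\big((c_0t_0)^{-1/2}\epsilon_n\log^2n\big).$$
Both follow from Theorem 3, since $c_0\le b^2$ by (3) and $\tau\eta\le\tau\epsilon_n^2$. Their condition ${\sf KL}(P_z\|\mathsf N(0,I_d))<\infty$ is not used.

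**A slightly faster rate.** Condition (6) also allows $\epsilon=(\log^{d+2}n/n)^{1/(d+4)}$, which replaces $d+5$ by $d+4$ in the exponents. The same exponent appears in the kernel score estimator of Wibisono et al. (2024). We make no optimality claim.

## 6 Proof sketch of main results

Let $\theta$ be uniform on $[0,1)$. Round all coordinates of a vector $u$ with this one threshold:
$${\rm rd}(u)=\big(\lfloor u_i+\theta\rfloor\big)_i .$$
This rounding is unbiased, and $\mathbb P({\rm rd}(u)=k)$ is a small ReLU network in $u$ (Lemma 3).

### 6.1 Proof sketch of Theorem 1

We place a grid on $[-R,R]^d\times[t_0,T]$ and average the clipped values of $g$ over the rounding. Rounding preserves coordinate distances in expectation, so the average inherits the Lipschitz bounds of $g$.

### 6.2 Proof sketch of Theorem 2

For $\psi:\mathbb R^d\to\mathbb R$, define
$$\tilde\psi(z)=\mathbb E_\theta\,\psi\big(\epsilon\,{\rm rd}(z/\epsilon)\big).\tag{7}$$
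Then $\mu_n\tilde\psi$ depends on the sample only through a histogram on $\epsilon\mathbb Z^d$. Under (6), this histogram is accurate to order $\epsilon^2$.

Replacing $\ell_t$ by $\tilde\ell_t$ costs order $\epsilon^2+\min\{\epsilon,\epsilon^2/\sqrt h\}\sqrt{\ell_t}$. The first entry of the minimum comes from Lipschitz continuity, and the second from Gaussian smoothing. By (5), $\sqrt{\ell_t}$ is at most $\sqrt{\mathcal E_t}+\sqrt{dh}$ on average. The powers of $h$ cancel, leaving $\epsilon^2+\epsilon\sqrt{\mathcal E_t}$ at every noise level.

### 6.3 Proof sketch of Theorem 3

The learned denoiser takes values in the span of $V$. Its error therefore controls the energy $\rho$ of the data outside that span, which gives item 1. The same $\rho$ controls the distance between the laws of $V^\top X_{t_0}$ and $A^\top X_{t_0}$, up to an orthogonal map. Finally, $V^\top X_t$ run backward is the projected sampler driven by a Brownian motion with a small drift.

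## 7 Conclusion and discussion

For the estimator of CHZW, the Lipschitz constraint alone ensures generalization at the claimed rate. Network size matters only for approximation, and the ambient dimension never enters.

**Scope of the argument.** As in CHZW, the objective integrates exactly over time and noise and is minimized globally. Our argument does not cover classes without a Lipschitz bound, or objectives with one noise draw per data point.

## A Omitted proofs in Section 3

*Proof of Lemma 1.* Differentiating the Gaussian convolution gives Tweedie's formula
$$x+h\nabla\log p_t(x)=\mathbb E[\alpha X_0\mid X_t=x],$$
and likewise for $Z_t$. The component $(I-AA^\top)X_t$ is independent of $(Z_0,Z_t)$. Hence $\mathbb E[\alpha X_0\mid X_t]=Ag(Z_t,t)$, which proves the two identities.

Conditional expectation is an orthogonal projection in $L^2$, so (5) holds with $v_t=\mathbb E|g(Z_t,t)-\alpha Z_0|^2$. For the same reason, $v_t\le\mathbb E|Z_t-\alpha Z_0|^2=dh$. ∎

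## B Omitted proofs in Section 4

### B.1 Proof of Theorem 1

**• Construction.** Let $\pi$ clip each coordinate to $[-R,R]$. On $Q=[-R,R]^d\times[t_0,T]$, the function $G=\pi\circ g$ satisfies
$$|G(z,t)-G(z',t')|\le(1+\beta)|z-z'|+\tau|t-t'|.\tag{8}$$
Divide the $i$-th side of $Q$ into $m_i$ equal parts, where
$$m_1=\dots=m_d=\lceil2(1+\beta)R/\epsilon\rceil,\qquad m_{d+1}=\lfloor2T\tau/\epsilon\rfloor+1.$$
The grid has at most $N$ nodes. Let $G_k$ be the value of $G$ at the node with index $k$. Let $u(z,t)$ be obtained by clipping $(z,t)$ to $Q$ and rescaling $Q$ to $\prod_i[0,m_i]$. Define
$$\bar f(z,t)=\mathbb E_\theta\,G_{{\rm rd}(u(z,t))}.$$
Then $|\bar f|\le\sqrt dR$. By (8) and Lemma 3(b),
$$|\bar f(z,t)-\bar f(z',t')|\le(1+\beta)\|z-z'\|_1+\tau|t-t'|.$$
This gives the stated $K$, $\gamma$ and $\gamma_t$.

**• Error.** Rounding moves each coordinate by at most one mesh width. Hence, for $t\in[t_0,T]$, (8) gives $|\bar f(z,t)-G(\pi z,t)|\le(\sqrt d+\frac12)\epsilon$. Also,
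$$|G(\pi z,t)-g(z,t)|\le(1+\beta)|z-\pi z|+|g(z,t)-\pi g(z,t)|.\tag{9}$$
Both $Y=Z_t$ and $Y=g(Z_t,t)$ satisfy $\mathbb Ee^{|Y|^2/b^2}\le e^d$, the latter by conditional Jensen. For either choice,
$$\mathbb E|Y-\pi Y|^2\le\mathbb E(|Y|^2-R^2)_+\le b^2e^{d-R^2/b^2}.$$
For $c$ large enough, (9) at $z=Z_t$ therefore has $L^2$ norm at most $\epsilon/2$. By Lemma 1, $\sqrt{\mathcal E_t(\bar s)}\le(\sqrt d+1)\epsilon$, as required.

**• Network size.** By Lemma 3(c),
$$\epsilon\bar f=\sum_kG_k\Big(\epsilon-\max_i(\epsilon u_i-\epsilon k_i)_+-\max_i(\epsilon k_i-\epsilon u_i)_+\Big)_+ .$$
Here $\epsilon u_i=\epsilon m_i\big((a_i)_+-(a_i-1)_+\big)$, with $a_i=\frac{z_i+R}{2R}$ for $i\le d$ and $a_{d+1}=\frac{t-t_0}{T-t_0}$.

Compute each maximum by a binary tree, using $\max\{x,y\}=x_++(y-x)_+$ for $x\ge0$. Each summand then needs $O(d)$ neurons and parameters, and $O(\log(d+1))$ layers. All parameters are $O(R+\max_i\epsilon m_i)=O((1+\beta)R+T\tau)$.

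To multiply by $1/\epsilon$, pass the positive and negative parts of the $d$ outputs through $\lceil\log_2(1/\epsilon)\rceil$ layers with weights in $[1,2]$. This adds $O(d\log(1/\epsilon))=O(dN)$ parameters. ∎

### B.2 Proof of Theorem 2

We first bound the cost of the rounding (7).

**Lemma 2.** *Let $s$ belong to an admissible class, let $t\in[t_0,T]$, and write $\ell=\ell_t(\cdot\,;s)$ and $\Gamma=1+\gamma$. Then $\sqrt\ell$ is $\Gamma$-Lipschitz, and pointwise*
$$|\tilde\ell-\ell|\lesssim\epsilon^2+\omega\sqrt\ell,\qquad\text{where }\ \omega=\min\{\epsilon,\ \epsilon^2/\sqrt h\}.$$

*Proof.* The denoiser $F=F(\cdot,t)$ is bounded and $\gamma$-Lipschitz. We have $\ell(z)=\Psi(\alpha Az)$, where
$$\Psi(x)=\mathbb E\big|F(x+\sqrt h\,\xi)-x\big|^2$$
is smooth. By Minkowski's inequality, $\sqrt\Psi$ is $\Gamma$-Lipschitz.

Fix a unit vector $e$ and let $\phi$ be the density of $\mathsf N(0,hI_D)$. The function $j=\partial_eF-e$ exists almost everywhere, and $|j|\le\Gamma$. By dominated convergence,
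$$\partial_e\Psi(x)=2\int\langle j(y),F(y)-x\rangle\,\phi(y-x)\,dy .$$
In this form we can differentiate again without differentiating $F$. With $y=x+\sqrt h\,\xi$,
$$\partial_e^2\Psi(x)=2\,\mathbb E\Big[-\langle j(y),e\rangle+\langle j(y),F(y)-x\rangle\frac{\langle\xi,e\rangle}{\sqrt h}\Big].$$
Cauchy–Schwarz gives $|\partial_e^2\Psi|\le2\Gamma(1+\sqrt{\Psi/h})$. Since $\alpha A$ is a contraction, $\sqrt\ell$ is $\Gamma$-Lipschitz and
$$\|\nabla^2\ell\|_{\rm op}\le2\Gamma\big(1+\sqrt{\ell/h}\big).$$

By Lemma 3(a), the rounded point has mean $z$ and lies within $\sqrt d\,\epsilon$ of $z$. If $\sqrt h\le\epsilon$, the Lipschitz bound suffices:
$$|\tilde\ell-\ell|\le2\Gamma\sqrt d\,\epsilon\sqrt\ell+\Gamma^2d\epsilon^2.$$
If $\sqrt h>\epsilon$, use Taylor's formula, whose linear term has mean zero:
$$|\tilde\ell-\ell|\le\Gamma d\epsilon^2\Big(1+\frac{\sqrt\ell+\Gamma\sqrt d\,\epsilon}{\sqrt h}\Big)\lesssim\epsilon^2+\frac{\epsilon^2}{\sqrt h}\sqrt\ell.\qquad∎$$

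We now work on the event of Lemma 4, which has probability at least $1-1/n$. The rest of the proof is deterministic.

**• Deviation at one time.** Fix any $s\in\mathcal S_{\rm NN}$ and $t\in[t_0,T]$. Write $\ell=\ell_t(\cdot\,;s)$, $\mathcal E_t=\mathcal E_t(s)$ and $\Delta=|(\mu_n-\mu)\ell|$.

Since $\sqrt\ell$ is $\Gamma$-Lipschitz, (3) and (5) give
$$\sqrt{\ell(0)}\le\sqrt{\mu\ell}+\Gamma\|Z_0\|_{L^2}\lesssim1+\sqrt{\mathcal E_t}.$$
Consequently,
$$|\ell(z)-\ell(0)|\le2\Gamma|z|\sqrt{\ell(0)}+\Gamma^2|z|^2\lesssim(1+\sqrt{\mathcal E_t})(1+|z|^2).$$
Applying Lemma 4 to a multiple of $\ell-\ell(0)$, we get $|(\mu_n-\mu)\tilde\ell|\lesssim\epsilon^2(1+\sqrt{\mathcal E_t})$.

By (5), both $\mu\ell$ and $\mu_n\ell$ are at most $\mathcal E_t+dh+\Delta$. Lemma 2 and Jensen's inequality now yield
$$\begin{aligned}
\Delta&\le|(\mu_n-\mu)\tilde\ell|+(\mu_n+\mu)|\tilde\ell-\ell|\\
&\lesssim\epsilon^2(1+\sqrt{\mathcal E_t})+\omega\sqrt{\mathcal E_t+dh+\Delta}\\
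&\lesssim\epsilon^2+\epsilon\sqrt{\mathcal E_t}+\epsilon\sqrt\Delta .
\end{aligned}$$
The last line uses $\omega\le\epsilon$ and $\omega\sqrt h\le\epsilon^2$. By the AM–GM inequality, there is $C\lesssim1$ such that
$$|(\mu_n-\mu)\ell_t(\cdot\,;s)|\le\tfrac12\mathcal E_t(s)+C\epsilon^2\qquad\text{for all }s\in\mathcal S_{\rm NN},\ t\in[t_0,T].\tag{10}$$

**• Comparison with $\bar s$.** Let $H=\int_{t_0}^Th^{-2}dt$. Combining $\hat{\mathcal L}(\hat s)\le\hat{\mathcal L}(\bar s)$ with (4), (5) and (10), and cancelling $v_t$, gives
$$\tfrac12\mathcal E(\hat s)-C\epsilon^2H\le\tfrac32\mathcal E(\bar s)+C\epsilon^2H.$$
Theorem 1 gives $\mathcal E(\bar s)\le(\sqrt d+1)^2\epsilon^2H$. Hence $\mathcal E(\hat s)\lesssim\epsilon^2H\lesssim\epsilon^2(T+1/t_0)$ by (1). The averaged bound follows from $T-t_0\ge T/2\ge1$ and $t_0\le1$. ∎

## C Omitted proofs in Section 5

We prove Theorem 3. Fix a sample in the event of Theorem 2, so that $V$ and $f$ are deterministic. Write $\mathcal E_t=\mathcal E_t(\hat s)$, and note that $\mathcal E(\hat s)\lesssim\epsilon^2t_0^{-1}\log n$. Set
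$$\Pi=I-VV^\top,\qquad\rho=\mathbb E|\Pi X_0|^2,\qquad Y_t=V^\top X_t .$$

### C.1 Subspace error

Since $\Pi V=0$, Lemma 1 gives $\mathcal E_t\ge\mathbb E|\Pi Ag(Z_t,t)|^2$. For nonzero $e\in\mathbb R^d$, put $q=\mathbb E\langle e,Z_0\rangle^2\ge c_0|e|^2$. By the definition of $g$,
$$\mathbb E\big[\langle e,g(Z_t,t)\rangle\langle e,Z_t\rangle\big]=\alpha^2q,\qquad\mathbb E\langle e,Z_t\rangle^2=\alpha^2q+h|e|^2\le(1+t/c_0)\,q.$$
For $t\in[t_0,2t_0]$, Cauchy–Schwarz and $t_0\lesssim c_0$ therefore give
$$\mathbb E\langle e,g(Z_t,t)\rangle^2\ge\frac{\alpha^4q}{1+t/c_0}\gtrsim q.$$
Summing over the rows $e$ of $\Pi A$ shows that $\mathcal E_t\gtrsim\rho$ on this interval. Thus $\mathcal E(\hat s)\gtrsim\rho\int_{t_0}^{2t_0}t^{-2}dt=\rho/(2t_0)$, and so
$$\rho\lesssim\epsilon^2\log n.\tag{11}$$
Item 1 follows from
$$\|VV^\top-AA^\top\|_{\rm F}^2=2d-2\|V^\top A\|_{\rm F}^2=2\|\Pi A\|_{\rm F}^2\le2\rho/c_0 .$$

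### C.2 Latent distribution

**• Alignment.** Take a polar decomposition $V^\top A=US$, with $U$ orthogonal and $0\preceq S\preceq I$. Since $(I-S)^2\preceq I-S^2=A^\top\Pi A$, we have $\mathbb E|Z_0-SZ_0|^2\le\rho$.

Given $Z_0$, the vectors $Z_{t_0}$ and $U^\top Y_{t_0}$ are Gaussian with covariance $h(t_0)I_d$. Their means are $\alpha(t_0)Z_0$ and $\alpha(t_0)SZ_0$. Joint convexity of relative entropy and (1) give
$${\sf KL}\big(P^{\sf LD}_{t_0}\,\big\|\,{\rm Law}(U^\top Y_{t_0})\big)\le\frac{\alpha(t_0)^2\rho}{2h(t_0)}\le\frac\rho{2t_0}.\tag{12}$$

**• Backward process.** Multiplying (2) by $V^\top$ gives the Euler scheme in $\mathbb R^d$ with drift
$$a(y,t)=\frac y2+\frac{f(y,t)-y}{h(t)}.$$
Its output is a measurable function $\Phi$ of a standard Gaussian starting point and an independent Brownian path.

For $t\in[t_0,T]$, let $t'$ be the smallest grid time with $t'\ge t$. Define
$$u_t=V^\top\big(\nabla\log p_t(X_t)-\hat s(X_t,t)\big)+a(Y_t,t)-a(Y_{t'},t').$$
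Then $V^\top\big(\frac12X_t+\nabla\log p_t(X_t)\big)=a(Y_{t'},t')+u_t$. With $\overline W$ as in Fact 1, it follows that $Y_{t_0}$ equals $\Phi$ evaluated at the starting point $Y_T$ and the path
$$r\mapsto V^\top\overline W_r+\int_{T-r}^Tu_t\,dt .$$
The drift $u$ is adapted to the backward filtration. Apply Fact 2 conditionally on $Y_T$, and then the chain rule and data processing:
$${\sf KL}\big({\rm Law}(Y_{t_0})\,\big\|\,V^\top_\sharp\hat P^{\sf dis}_{t_0}\big)\le{\sf KL}\big({\rm Law}(Y_T)\,\big\|\,\mathsf N(0,I_d)\big)+\frac12\int_{t_0}^T\mathbb E|u_t|^2dt.\tag{13}$$
By convexity, the first term on the right is at most
$$\tfrac12\Big(e^{-T}\mathbb E|Y_0|^2+d\big(h(T)-1-\log h(T)\big)\Big)\lesssim e^{-T}\le\epsilon^2.$$

**• Size of the drift.** Put $w_t=f(Y_t,t)-Y_t$. Then
$$a(Y_t,t)-a(Y_{t'},t')=\frac{Y_t-Y_{t'}}2+\frac{w_t-w_{t'}}{h(t')}+\Big(\frac1{h(t)}-\frac1{h(t')}\Big)w_t .$$
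The process $Y$ is a $d$-dimensional Ornstein–Uhlenbeck process with $\mathbb E|Y_t|^2\le b^2d$. Together with the Lipschitz bounds on $f$, this gives
$$\|Y_t-Y_{t'}\|_{L^2}\le\tfrac\eta2\|Y_t\|_{L^2}+\sqrt{d\eta}\lesssim\sqrt\eta,\qquad\|w_t-w_{t'}\|_{L^2}\lesssim\sqrt\eta+\tau\eta.$$
Next, $w_t=V^\top(F(X_t,t)-\alpha X_0)-\sqrt h\,V^\top\xi$, so (5) gives $\|w_t\|_{L^2}\le\sqrt{\mathcal E_t}+2\sqrt{dh}$. Finally, $0\le1/h(t)-1/h(t')\le\eta/h(t)^2$, and $\eta\le t_0\le2h(t)$ by (1). Therefore
$$h\,\|u_t\|_{L^2}\lesssim\sqrt{\mathcal E_t}+\sqrt\eta+\tau\eta+\frac\eta h\big(\sqrt{\mathcal E_t}+\sqrt h\big)\lesssim\sqrt{\mathcal E_t}+\sqrt\eta+\tau\eta .$$
Using $\eta\le\epsilon^2$ and (1), the right side of (13) is $\lesssim(\epsilon+\tau\eta)^2t_0^{-1}\log n$.

**• Conclusion.** Apply Pinsker's inequality to (12) and (13). Total variation is invariant under $U^\top$, so the triangle inequality and (11) give the first bound in item 2. For the second, couple $Z_{t_0}$ with $Z_0$:
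$${\sf W}_2^2(P^{\sf LD}_{t_0},P_z)\le(1-\alpha(t_0))^2\,\mathbb E|Z_0|^2+d\,h(t_0)\le\tfrac14t_0^2b^2d+dt_0\le2b^2dt_0 .$$

### C.3 Orthogonal process

Multiplying (2) by $\Pi$ gives
$$\Pi x\leftarrow(1-\eta\lambda(t))\,\Pi x+\sqrt\eta\,\Pi\xi,\qquad\lambda(t)=\frac1{h(t)}-\frac12=\frac12\coth\frac t2\in\Big[\frac1t,\ \frac1t+\frac12\Big].$$
The law at a grid time $t$ is thus $\mathsf N(0,\sigma_t^2\Pi)$, with $\sigma_T^2=1\le2T$.

Every step starts at a time $t\ge t_0+\eta\ge2\eta$, so $0\le1-\eta\lambda(t)\le1-\eta/t$. If $\sigma_t^2\le2t$, then
$$\sigma_{t-\eta}^2\le2t(1-\eta/t)^2+\eta=2t-3\eta+2\eta^2/t\le2(t-\eta).$$
By induction, $\sigma_{t_0}^2\le2t_0$. In continuous time the orthogonal component solves a linear SDE. It is centered Gaussian, and its variance is the limit of this recursion as $\eta\to0$. This proves item 3 and completes the proof of Theorem 3. ∎

## D Helper lemmas

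**Rounding.**

**Lemma 3.** *For $u,u'\in\mathbb R^p$ and $k\in\mathbb Z^p$:*

*(a) $\|{\rm rd}(u)-u\|_\infty\le1$ and $\mathbb E\,{\rm rd}(u)=u$;*

*(b) $\mathbb E|{\rm rd}(u)_i-{\rm rd}(u')_i|=|u_i-u_i'|$ for each $i$;*

*(c) $\mathbb P({\rm rd}(u)=k)=\big(1-\max_i(u_i-k_i)_+-\max_i(k_i-u_i)_+\big)_+$.*

*Proof.* The integer $\lfloor u_i+\theta\rfloor$ equals $\lfloor u_i\rfloor+1$ with probability $u_i-\lfloor u_i\rfloor$, and equals $\lfloor u_i\rfloor$ otherwise. This gives (a). It is nondecreasing in $u_i$, so (a) implies (b). Finally, ${\rm rd}(u)=k$ holds exactly when
$$\max_i(k_i-u_i)_+\le\theta<1-\max_i(u_i-k_i)_+ ,$$
which gives (c). ∎

**Concentration of the histogram.**

**Lemma 4.** *Assume (3) and (6), and let $\chi(z)=1+|z|^2$. With probability at least $1-1/n$,*
$$|(\mu_n-\mu)\tilde\psi|\lesssim\epsilon^2\qquad\text{simultaneously for all }\psi\text{ with }|\psi|\le\chi .$$

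*Proof.* Split $\psi$ into its parts inside and outside a ball of radius $r=C\sqrt{\log n}$. Let $\chi_{\rm out}=\chi\mathbf 1\{|z|>r\}$. Rounding moves points by at most $\sqrt d$, so by (3) we can choose $C=C(b,d)\ge1$ with $\mu\tilde\chi_{\rm out}\le n^{-2}$. By Markov's inequality, $\mu_n\tilde\chi_{\rm out}\le2/n$ with probability at least $1-1/(2n)$. On that event every outer part contributes at most $3/n\lesssim\epsilon^2$.

The ball contains $m\le(1+2r/\epsilon)^d$ points of $\epsilon\mathbb Z^d$. The contribution of the inner part is linear in the values of $\psi$ at these points. Its largest absolute value is therefore its maximum over the $2^m$ choices of signs $\psi=\pm\chi$. For each choice, the rounded function is bounded in absolute value by $1+r^2$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2n)$ this maximum is at most
$$(1+r^2)\sqrt{\frac{2\big(m\log2+\log(2n)\big)}n}\lesssim\sqrt{\frac{\log^{d+2}n}{n\epsilon^d}}\lesssim\epsilon^2,$$
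where the last step is (6). ∎

**Two classical facts.**

**Fact 1** (time reversal; Anderson, 1982; Haussmann and Pardoux, 1986). *For the forward process with $\mathbb E|X_0|^2<\infty$, the process*
$$\overline W_r=X_{T-r}-X_T-\int_{T-r}^T\Big(\tfrac12X_t+\nabla\log p_t(X_t)\Big)dt,\qquad0\le r\le T-t_0,$$
*is a standard Brownian motion for the filtration $\sigma(X_t:T-r\le t\le T)$.*

**Fact 2** (Föllmer, 1985; in this form, Lehec, 2013, Proposition 1). *Let $W$ be a standard Brownian motion on a filtered probability space, and let $u$ be progressively measurable with $\int|u_r|^2dr<\infty$ almost surely. Then*
$${\sf KL}\Big({\rm Law}\Big(W+\int_0^{\cdot}u_r\,dr\Big)\,\Big\|\,{\rm Law}(W)\Big)\le\frac12\,\mathbb E\int|u_r|^2dr .$$
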